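\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\hp}{h^*_{S,T,\alpha}}

\title{The Optimal Error Frontier of Neyman--Pearson Classification\\ under Null and Alternative Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transfer learning for Neyman--Pearson classification when both class distributions may change between source and target. Kalan, Deng, Neugut and Kpotufe proved adaptive upper bounds on the two target errors. We improve their theorem and determine which pairs of errors can be guaranteed. The answer is a convex curve, the \emph{transfer frontier}, computed from the set of source and target risks of the hypotheses. An adaptive procedure attains this curve, either with exact Type-I control or while retaining the earlier bounds on both excess errors. For every risk set that avoids the extreme loss values, we construct a class with that risk set on which no learner passes below the curve. The two results agree up to a constant factor in the resolution of the curve and calibration terms that are free of the class complexity. These terms are necessary, including their logarithm. As a consequence we obtain exact minimax rates under a joint transfer exponent, which can be polynomially faster than the earlier bound.
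\end{abstract}

\section{Introduction}
In medical screening, intrusion detection and the forecasting of rare weather events, false alarms and missed detections carry different costs. Neyman--Pearson (NP) classification reflects this by capping the error on the null class $\mu_0$ at a level $\alpha$ and minimizing the error on the alternative class $\mu_1$. When the \emph{target} task has few samples, one would like to borrow from a related \emph{source} task, in which both distributions may be different.

\citet{kdnk} gave an adaptive procedure for this setting. Their Type-II bound compares the output with one reference hypothesis, the best source classifier among those that meet the level $\alpha$ in both domains. They prove no lower bound.

The difficulty is that a shift in $\mu_0$ changes the meaning of the level. Suppose the source is the target with noisy labels. Then source risks determine target risks, yet the target optimum may have source Type-I error far above $\alpha$. The reference hypothesis is then poor, and the earlier bound stays at the target-only rate however large the source sample is. Intuitively, the target sample should only be needed to locate a few unknown risk values, at a cost unrelated to the complexity of the class.

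We make this precise for arbitrary shifts. Each hypothesis has four risks, one per class and domain, and the data resolve each of them to a known accuracy. Our procedure keeps one hypothesis for every resolvable risk vector, validates these on held-out target data, and mixes two of them. Theorem~\ref{thm:upper} describes its errors through the transfer frontier, and implies the earlier bounds on both excess errors. With noisy labels, class complexity $B$, $n_T$ target samples and a large source sample, it lowers the Type-II excess from $B/\sqrt{n_T}$ to $\sqrt{\log n_T/n_T}$, with no Type-I violation.

We complement this with two lower bounds. Theorem~\ref{thm:lower} shows that the frontier is optimal for each risk set separately. Transfer moduli and transfer exponents are functions of the risk set, so this also limits every refinement of those notions. Theorem~\ref{thm:adapt} shows that the cost of validation is unavoidable when the risk set is unknown.

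\section{Related Work}
Learning under an NP constraint goes back to \citet{cannon} and \citet{scottnowak}. \citet{rigollet} obtained exact Type-I control for convex losses by tightening the empirical constraint. Mixing two classifiers to reach a given level is the ROC convex hull method of \citet{provost}, and \citet{abstention} recently used randomization to remove constraint slack. Label noise in this context is studied by \citet{sbh} and \citet{yao}. For NP transfer with a common null, \citet{kk} proved minimax rates and \citet{knk} treated surrogate losses. To our knowledge, Theorem~1 of \citet{kdnk} is the best general guarantee when both distributions shift.

For unconstrained prediction, \citet{hk19} introduced transfer exponents. \citet{hk24} introduced a strong modulus, which localizes in source and target risk together, and proved matching minimax bounds. The inner supremum in our frontier is a modulus of that kind. We additionally optimize over its center and dualize the constraint.

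Validating a finite family of source-trained models on target data is an established idea. \citet{mansour} apply it to a net of mixture weights, and obtain a complexity-free target term that is optimal up to logarithms. \citet{wegel} use coverings of the Pareto front of source risks, and \citet{pareto} test an estimated Pareto front on held-out data. \citet{reeve} use target data to calibrate a nonparametric source estimate. Our first stage follows this line of work. Our contribution is to identify the curve it attains in the NP problem, and to prove a converse for every prescribed risk set.

\section{Setup}
Let $\cH$ be a class of measurable functions $h:\cX\to\mathbb R$. We work in the framework of \citet{kdnk}.

\begin{definition}[Surrogate Loss and Errors]
A surrogate loss is a nondecreasing $L$-Lipschitz function $\varphi:\mathbb R\to\mathbb R_+$ with $\varphi(0)=1$ and $\varphi(\pm h(x))\le C$ for all $h\in\cH$ and $x\in\cX$. In domain $D\in\{S,T\}$, the Type-I and Type-II errors are
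\[
R_{0,D}(h)=\E_{\mu_{0,D}}\varphi(h(X)),\qquad R_{1,D}(h)=\E_{\mu_{1,D}}\varphi(-h(X)).
\]
\end{definition}

Put $J=\{0,1\}\times\{S,T\}$. An \emph{instance} is a quadruple $(\mu_j)_{j\in J}$. The data are independent i.i.d.\ samples of sizes $n_j\ge2$. Fix $\alpha\in(0,1)$ and let
\[
\cH_D(a)=\{h\in\cH:R_{0,D}(h)\le a\},\qquad \gamma(a)=\inf_{h\in\cH_T(a)}R_{1,T}(h).
\]
The two excess errors are $[R_{0,T}(h)-\alpha]_+$ and $\cE_{1,T}(h)=[R_{1,T}(h)-\gamma(\alpha)]_+$. We set $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. As in the earlier work, optimizers over nonempty sets are taken to exist, and measurability questions are left aside.

A \emph{mixture} is a finitely supported distribution on $\cH$, and its errors are the averages of the errors of its atoms. A \emph{learner} is a possibly randomized map from the data to mixtures. If $\cH$ and $\varphi$ are convex, the mean of a mixture lies in $\cH$ and has no larger errors. In that case all our upper bounds hold for a single element of $\cH$.

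\begin{assumption}[Class Complexity]\label{ass}
For every $j\in J$ and $N\ge1$, we have $\E\sup_{h\in\cH}\frac1N\sum_{l=1}^N\xi_lh(X_l)\le B/\sqrt N$, where the $X_l\sim\mu_j$ and the uniform signs $\xi_l$ are independent.
\end{assumption}

Fix $\delta\in(0,1/4)$ and set
\[
\epsilon_j=\tilde C/\sqrt{n_j},\qquad \tilde C=8BL+2C\sqrt{2\log(2/\delta)}.
\]
We now recall the result to be improved. Let $\cG=\cH_S(\alpha)\cap\cH_T(\alpha)$. Let $\hp$ minimize $R_{1,S}$ over $\cG$, with ties resolved toward the largest $R_{1,T}$. The transfer moduli are
\begin{align*}
\phi_0(x)&=\sup\{R_{0,T}(h):h\in\cH_S(x)\},\\
\phi_1(x)&=\sup\{R_{1,T}(h)-R_{1,T}(\hp):h\in\cH,\ R_{1,S}(h)\le R_{1,S}(\hp)+x\}.
\end{align*}
Theorem~1 of \citet{kdnk} requires Assumption~\ref{ass}, convexity of $\cH$ and $\varphi$, $n_{0,T}\ge n_{1,T}$, and
\begin{equation}\label{eq:slater}
\cH_T(\alpha/8)\ne\emptyset,\qquad \epsilon_{0,T}\le7\alpha/16.
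\end{equation}
It states that, with probability at least $1-4\delta$, their output $h$ satisfies
\begin{equation}\label{eq:old}
\begin{aligned}
R_{0,T}(h)&\le\min\{\alpha+2\epsilon_{0,T},\ \phi_0(\hat\alpha_S+2\epsilon_{0,S})\},\\
\cE_{1,T}(h)&\le c\cdot\min\{\epsilon_{1,T},\ \cE_{1,T}(\hp)+\phi_1(4\epsilon_{1,S})\}.
\end{aligned}
\end{equation}
Here $\hat\alpha_S\ge\alpha$ is a data-dependent level, which equals $\alpha$ when $\cG$ contains a target solution.

\section{Adaptive transfer learning procedure}\label{sec:proc}
Hold out $\lfloor n_{i,T}/2\rfloor$ target points of each class $i$, and let $\check R_i$ be the empirical error on them. Let $\hat R_j$, $j\in J$, be the empirical errors on the remaining data. For $k\ge0$, define the calibration terms
\[
\tau_{i,k}=C\sqrt{\frac{6\log(4\cdot32^k/\delta)}{n_{i,T}}}.
\]
They do not involve $B$. Since $\log(4/\delta)\le\frac43\log(2/\delta)$, we have $\tau_{i,0}\le\epsilon_{i,T}$.

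\paragraph{First stage: exact control at any level.}
Let $\bar k$ be the least $k\ge1$ with $6C2^{-k}\le\min_j\epsilon_j$. For $1\le k\le\bar k$, cover $[0,C]^J$ by $16^k$ closed cubes of side $C2^{-k}$. For each cube that contains some vector $(\hat R_j(h))_{j\in J}$, keep one such $h$. Call the resulting set $\cP_k$.

Given a level $a$, form a finite list of triples $(h,u_0,u_1)$. For every $k$ and $h\in\cP_k$, include the triple with $u_i=\check R_i(h)+\tau_{i,k}/2$. Also include $(h^\circ_a,\,a,\,\hat R_{1,T}(h_a^\circ)+\epsilon_{1,T}/2)$, where
\[
h_a^\circ\in\argmin\{\hat R_{1,T}(h):h\in\cH,\ \hat R_{0,T}(h)\le a-\epsilon_{0,T}/2\},
\]
provided this problem is feasible. Then solve the linear program
\begin{equation}\label{eq:lp}
v(a)=\min\{\E_wu_1:\ w\text{ is a distribution on the list},\ \E_wu_0\le a\}.
\end{equation}
Let $\hat h_a$ be the mixture given by an optimal vertex, which has at most two atoms. If \eqref{eq:lp} is infeasible, then $v(a)=\infty$ and $\hat h_a$ is arbitrary.

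\paragraph{Second stage: using a source that is already calibrated.}
When the level $\alpha$ happens to be right for the source, calibration is unnecessary. To profit from this, let
\[
\hat\cG=\{h\in\cH:\hat R_{0,D}(h)\le\alpha+\epsilon_{0,D}/2\text{ for }D=S,T\}.
\]
If $\hat\cG\neq\emptyset$, let $\tilde h_D$ minimize $\hat R_{1,D}$ over $\hat\cG$. In the manner of \citet{hk19} and \citet{kdnk}, take $\tilde h=\tilde h_S$ if $\hat R_{1,T}(\tilde h_S)\le\hat R_{1,T}(\tilde h_T)+\epsilon_{1,T}$, and $\tilde h=\tilde h_T$ otherwise. Put $\hat a=\max\{\alpha,\check R_0(\tilde h)-\tau_{0,0}/2\}$. The final output is
\[
\boxed{\ \hat h=\begin{cases}
\hat h_\alpha&\text{if }\hat\cG=\emptyset,\\
\tilde h&\text{if }\hat\cG\ne\emptyset\text{ and }\check R_1(\tilde h)-\tau_{1,0}/2\le v(\hat a),\\
\hat h_{\hat a}&\text{otherwise.}
\end{cases}\ }
\]

\section{Main Results}
\subsection{Generalization Error Bounds}

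\begin{definition}[Transfer Frontier]\label{def:frontier}
The \emph{risk set} of a class and an instance is $K=\{(R_j(h))_{j\in J}:h\in\cH\}$. For a resolution $\varepsilon\in[0,\infty)^J$ and $r\in K$, let
\[
N_\varepsilon(r)=\{r'\in K:|r'_j-r_j|\le\varepsilon_j\text{ for all }j\in J\}.
\]
With $\ell_\lambda(r)=r_{1,T}+\lambda r_{0,T}$, define
\[
V_\varepsilon(\lambda)=\inf_{r\in K}\ \sup_{r'\in N_\varepsilon(r)}\ell_\lambda(r'),\qquad
\Gamma_\varepsilon(a)=\sup_{\lambda\ge0}\{V_\varepsilon(\lambda)-\lambda a\}.
\]
We call $\Gamma_\varepsilon$ the transfer frontier of $K$.
\end{definition}

A learner that aims at $r$ may land anywhere in $N_\varepsilon(r)$, and $V_\varepsilon(\lambda)$ is the value of the best aim. The function $\Gamma_\varepsilon$ is convex and nonincreasing. Any $r\in K$ can serve as a pivot to bound it:
\begin{equation}\label{eq:pivot}
r'_{0,T}\le a\text{ and }r'_{1,T}\le b\text{ for all }r'\in N_\varepsilon(r)
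\quad\Longrightarrow\quad\Gamma_\varepsilon(a)\le b.
\end{equation}
Let $\epsilon^{(k)}_j=\max\{\epsilon_j,6C2^{-k}\}$, and define the nonincreasing function
\[
\Psi(a)=\min\Big\{\gamma(a-\epsilon_{0,T})+\epsilon_{1,T},\ \ \inf_{k\ge1}\big[\Gamma_{\epsilon^{(k)}}(a-\tau_{0,k})+\tau_{1,k}\big]\Big\}.
\]
At $k=\bar k$ we have $\epsilon^{(k)}=\epsilon$ and $\tau_{i,k}\lesssim C\sqrt{\log(\max_jn_j/\delta)/n_{i,T}}$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. With probability at least $1-4\delta$, the outputs of Section~\ref{sec:proc} satisfy both of the following.
\begin{enumerate}
\item[(a)] For every level $a$ with $\Psi(a)<\infty$,
\[
R_{0,T}(\hat h_a)\le a,\qquad R_{1,T}(\hat h_a)\le\Psi(a).
\]
\item[(b)] If $\Psi(\alpha)<\infty$ or $\cG\neq\emptyset$, then
\begin{align*}
R_{0,T}(\hat h)&\le\max\big\{\alpha,\ \min\{\alpha+\epsilon_{0,T},\,\phi_0(\alpha+\epsilon_{0,S})\}\big\},\\
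R_{1,T}(\hat h)&\le\min\Big\{\Psi(\bar a)+\tau_{1,0},\ \ R_{1,T}(\hp)+\phi_1(\epsilon_{1,S}),\ \ \inf_{\cG}R_{1,T}+2\epsilon_{1,T}\Big\},
\end{align*}
where $\bar a=\max\{\alpha,R_{0,T}(\hat h)-\tau_{0,0}\}$. The last two terms are read as $\infty$ if $\cG=\emptyset$.
\end{enumerate}
\end{theorem}

Part (b) places $\hat h$ on the frontier at its own Type-I error, up to calibration terms. One may always replace $\Psi(\bar a)$ by the deterministic upper bound $\Psi(\alpha)$.

\begin{remark}[Comparison with \eqref{eq:old}]\label{rem:compare}
The bound on the Type-I excess in (b) is never larger than that in \eqref{eq:old}, because $\phi_0$ is evaluated at $\alpha+\epsilon_{0,S}\le\hat\alpha_S+2\epsilon_{0,S}$. Next assume convexity and \eqref{eq:slater}. Average a target solution with an element of $\cH_T(\alpha/8)$, giving the latter weight $8\epsilon_{0,T}/(7\alpha)$. This shows
\begin{equation}\label{eq:target}
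\Psi(\alpha)\le\gamma(\alpha)+\tfrac{8C}{7\alpha}\epsilon_{0,T}+\epsilon_{1,T}.
\end{equation}
Hence, before the frontier is used at all,
\[
\cE_{1,T}(\hat h)\le\min\big\{2\epsilon_{1,T}+\tfrac{8C}{7\alpha}\epsilon_{0,T},\ \ \cE_{1,T}(\hp)+\phi_1(\epsilon_{1,S})\big\}.
\]
For $n_{0,T}\ge n_{1,T}$, this implies the Type-II bound in \eqref{eq:old} with $c=2+8C/(7\alpha)$. If $\cG$ contains a target solution, the last term of (b) gives $c=2$.

Although \citet{kdnk} call $c$ universal, it must depend on $\alpha$ for every learner. We show this in Appendix~\ref{app:two}. There we also show that exact Type-I control is incompatible with \eqref{eq:old}, which is why Theorem~\ref{thm:upper} has two outputs.
\end{remark}

The frontier yields explicit rates under a condition that involves the two source risks jointly. Write $d_S(h,g)=\max_{i}|R_{i,S}(h)-R_{i,S}(g)|$.

\begin{corollary}\label{cor}
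Let $n_{0,D}=n_{1,D}=n_D$ for $D=S,T$, and let $B\ge4$. Suppose that Assumption~\ref{ass} and \eqref{eq:slater} hold, and that $\cH$ and $\varphi$ are convex. Suppose also that, for some target solution $h^*$, $\rho\ge1$ and $A>0$,
\begin{equation}\label{eq:joint}
\max_{i}\{R_{i,T}(h)-R_{i,T}(h^*)\}\le A\,d_S(h,h^*)^{1/\rho}\qquad\text{for all }h\in\cH.
\end{equation}
Set
\[
\kappa=\min\left\{\frac B{\sqrt{n_T}},\ \Big(\frac B{\sqrt{n_S}}\Big)^{1/\rho}+\sqrt{\frac{\log n_T}{n_T}}\right\}.
\]
With probability at least $1-4\delta$, we have $R_{0,T}(\hat h_\alpha)\le\alpha$, and both $\hat h_\alpha$ and $\hat h$ have Type-II excess at most $c_1\kappa$. Here $c_1$ depends only on $\alpha,\delta,\rho,A,L,C$.

Conversely, take the hinge loss $\varphi(x)=[1+x]_+$, $C=2$, $A=1$, and any admissible values of the other parameters. There is a convex class on which every learner has Type-II excess at least $c_2\kappa$, with probability at least $1/2$, in some instance satisfying these assumptions. The constant $c_2>0$ is numerical.
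\end{corollary}

\begin{remark}[A polynomial gain]
Take the hinge loss and a convex class of $[-1,1]$-valued functions containing the constant $-1$. Let the source have noisy labels, so that $\mu_{i,S}=(1-\pi_i)\mu_{i,T}+\pi_i\mu_{1-i,T}$ with unknown $\pi_0+\pi_1<1$. Then
\[
R_{i,S}=(1-\pi_i)R_{i,T}+\pi_i(2-R_{1-i,T}),\qquad i=0,1.
\]
Inverting this system gives \eqref{eq:joint} with $\rho=1$ and $A=2/(1-\pi_0-\pi_1)$. On the other hand, $R_{0,S}(\hp)\le\alpha$ forces $\cE_{1,T}(\hp)\ge2-\gamma(\alpha)-\alpha/\pi_0$. When this is a positive constant, \eqref{eq:old} gives only the order $B/\sqrt{n_T}$, for every $n_S$. For example, if $B=n_T^{0.49}$ and $n_S\ge n_T^2$, then \eqref{eq:old} gives $n_T^{-0.01}$, while Corollary~\ref{cor} gives $\sqrt{\log n_T/n_T}$.
\end{remark}

\subsection{Lower Bounds}
In the next theorem, the risk set is prescribed in advance and may be known to the learner. The condition on the loss covers the hinge and logistic losses.

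\begin{theorem}\label{thm:lower}
Suppose that $\varphi(y)-\varphi(x)\ge L_0(y-x)$ for $-1\le x\le y\le1$, where $L_0>0$. Fix $B\ge2$ and the sample sizes, and put
\[
\eta_j=\frac{L_0B}{8\sqrt{n_j}},\qquad\sigma=\max_j\eta_j,\qquad t=\exp(-\min_jn_j).
\]
Let $K$ be any nonempty subset of $[\varphi(-1)+\sigma,\varphi(1)-\sigma]^J$, with frontier $\Gamma_\eta$. Let $a,b\in\mathbb R$ satisfy
\[
b<\Gamma_\eta(a+t\eta_{0,T})-t\eta_{1,T}.
\]
Then there are a class $\cH$ of $[-1,1]$-valued functions and finitely many instances, each satisfying Assumption~\ref{ass} and having risk set exactly $K$, with the following property. For every learner $h$, in one of these instances,
\[
\PP\big(R_{0,T}(h)\le a\text{ and }R_{1,T}(h)\le b\big)\le t.
\]
For the hinge loss and convex $K$, the class can be taken convex.
\end{theorem}

\begin{remark}[How the bounds match]
For fixed $\varphi$ and $\delta$, with $C=\varphi(1)$, we have $\eta=c_0\epsilon$. The factor $c_0\le1$ is bounded away from zero, uniformly in $B\ge2$ and the sample sizes. So the best Type-II error that can be guaranteed at level $a$, over all problems with risk set $K$ and complexity $B$, lies between
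\[
\Gamma_{c_0\epsilon}(a+t\eta_{0,T})-t\eta_{1,T}
\qquad\text{and}\qquad
\Gamma_\epsilon(a-\tau_{0,\bar k})+\tau_{1,\bar k}.
\]
Here the guarantee is at confidence $1-4\delta>t$. For convex $K$, the rescaling costs only a constant factor in the excess Lagrangian risk. Indeed, $r'\in N_\epsilon(r)$ implies $(1-c_0)r+c_0r'\in N_{c_0\epsilon}(r)$, and hence $V_{c_0\epsilon}-V_0\ge c_0(V_\epsilon-V_0)$.
\end{remark}

\begin{remark}[Scope]
The condition on $K$ holds for the risk set of any class with $|h|\le1-B/(8\sqrt{\min_jn_j})$. Theorem~\ref{thm:lower} limits guarantees stated in terms of $K$ and $B$, for learners that choose or randomize within the class. It does not exclude gains from further structure of a particular class, or from averaging predictions under a strictly convex loss.
\end{remark}

It remains to account for the calibration terms.

\begin{theorem}\label{thm:adapt}
Take the hinge loss, $i\in\{0,1\}$, an integer $M\ge256$, and $0<\Delta\le\min\{1,\sqrt{\log M/(2n_{i,T})}\}$. There are a convex class of $[-1,1]$-valued functions and $M$ instances with identical source distributions, satisfying Assumption~\ref{ass} with $B=\sqrt{2\log M}$, such that:
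\begin{enumerate}
\item[(a)] In each instance $R_{1-i,T}\equiv0$, and some $g\in\cH$ has $R_{i,T}(g)=1-\Delta$ and
\[
0\le R_{i,T}(h)-R_{i,T}(g)\le3M^2\Delta\,d_S(h,g),\qquad d_S(h,g)\le1\qquad\text{for all }h\in\cH.
\]
\item[(b)] Every learner $h$ has $R_{i,T}(h)\ge1-\Delta/4$ with probability at least $1/2$ in one of the instances.
\end{enumerate}
\end{theorem}

\begin{remark}[Both calibration terms are necessary]
Fix $\delta<1/8$, $k\ge24$ and $n_{i,T}\ge k$. Take $M=\lfloor2^{k/2}/12\rfloor$ and the largest allowed $\Delta$, which has order $\sqrt{k/n_{i,T}}$. For large source samples, the source coordinates of $\epsilon^{(k)}$ equal $12\cdot2^{-k}$. By (a), every neighbor of the risk vector of $g$ then has $R_{i,T}\le1-3\Delta/4$.

Suppose some learner satisfied Theorem~\ref{thm:upper}(a) with $\tau_{i,k}$ replaced by $\Delta/4$. Use the level $a=1-\Delta/2$ if $i=0$, and $a=\tau_{0,k}$ if $i=1$. By \eqref{eq:pivot}, the learner would achieve $R_{i,T}\le1-\Delta/2$ with probability above $1/2$, contradicting (b). Thus $\tau_{i,k}$ has the right order in both $k$ and $n_{i,T}$.
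\end{remark}

\subsection{Computational Cost of the Transfer Learning Procedure}
Since $2^{\bar k}\le12\sqrt{\max_jn_j}$, the procedure solves $O(\max_jn_j^2)$ feasibility problems, three constrained empirical risk minimizations, and one linear program. For the hinge loss on a convex $[-1,1]$-valued class, all of these problems are convex.

For a general convex loss on a convex class, replace each cube by the orthant below its upper corner. The feasibility problems are then convex as well. The proof of Theorem~\ref{thm:upper} applies verbatim, with $N_\varepsilon(r)$ defined by the one-sided inequalities $r'_j\le r_j+\varepsilon_j$. Remark~\ref{rem:compare} is unaffected. We do not analyze inexact solvers.

\appendix
\section{Expressing Theorem \ref{thm:upper} in Terms of a Joint Transfer Exponent}
We prove the upper bound in Corollary~\ref{cor}. Its converse is proved in Appendix~\ref{app:corlower}.

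Write $\epsilon_D=\tilde C/\sqrt{n_D}$. Take $k=\lceil\log_2(6n_T^{\rho/2})\rceil$, and abbreviate $\Gamma=\Gamma_{\epsilon^{(k)}}$ and $\tau=\tau_{0,k}=\tau_{1,k}$. Then $6C2^{-k}\le Cn_T^{-\rho/2}\le\epsilon_T$. So the target coordinates of $\epsilon^{(k)}$ equal $\epsilon_T$, and its source coordinates are at most $\epsilon_S+Cn_T^{-\rho/2}$. Let
\[
\zeta=A\big(\epsilon_S^{1/\rho}+C^{1/\rho}n_T^{-1/2}\big).
\]
Apply \eqref{eq:pivot} at $h^*$ using \eqref{eq:joint}, and at an element of $\cH_T(\alpha/8)$ using \eqref{eq:slater}. This gives
\[
\Gamma(\alpha+\zeta)\le\gamma(\alpha)+\zeta,\qquad\Gamma(9\alpha/16)\le C.
\]
If $\tau\le7\alpha/16$, then $\alpha-\tau$ is a convex combination of these two levels, with weight $(\zeta+\tau)/(\zeta+7\alpha/16)$ on the second. Convexity of $\Gamma$ yields
\[
\Psi(\alpha)-\gamma(\alpha)\le\Big(1+\frac{16C}{7\alpha}\Big)(\zeta+\tau).
\]
If $\tau>7\alpha/16$, the right side exceeds $C$, and so bounds every excess error. In both cases \eqref{eq:target} also holds, and in particular $\Psi(\alpha)<\infty$. Finally, $\tau\lesssim\sqrt{\log n_T/n_T}$, $\tau_{1,0}\lesssim\kappa$ and $\tilde C\lesssim B$, with constants depending only on the listed parameters. Theorem~\ref{thm:upper} completes the proof. \qed

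\section{Proof of Theorem \ref{thm:upper}}
We first fix a concentration event, and then bound the value of the linear program on it. Put $\cP_0=\{\tilde h\}$ if $\hat\cG\ne\emptyset$, and $\cP_0=\emptyset$ otherwise.

\begin{lemma}\label{lem:conc}
With probability at least $1-4\delta$,
\begin{align}
|\hat R_j(h)-R_j(h)|&\le\tfrac5{12}\epsilon_j&&\text{for all }j\in J,\ h\in\cH,\label{eq:unif}\\
|\check R_i(h)-R_{i,T}(h)|&\le\tfrac12\tau_{i,k}&&\text{for all }i\in\{0,1\},\ 0\le k\le\bar k,\ h\in\cP_k.\label{eq:val}
\end{align}
\end{lemma}
\begin{proof}
By symmetrization, contraction and McDiarmid's inequality \citep[Chapter~26]{ssbd}, the uniform deviation on a sample of size $m$ is at most
\[
\frac{2LB}{\sqrt m}+C\sqrt{\frac{\log(4/\delta)}{2m}}
\]
with probability at least $1-\delta/2$. We have $m\ge n_j/2$ and $\log(4/\delta)\le\frac43\log(2/\delta)$. So this quantity is at most $\frac14\sqrt{8/3}\,\epsilon_j\le\frac5{12}\epsilon_j$, and \eqref{eq:unif} fails with probability at most $2\delta$.

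The sets $\cP_k$ are independent of the held-out data, and $|\cP_k|\le16^k$. At least $n_{i,T}/3$ points of class $i$ are held out. By Hoeffding's inequality, a single inequality in \eqref{eq:val} fails with conditional probability at most
\[
2\exp\big(-n_{i,T}\tau_{i,k}^2/(6C^2)\big)=\delta/(2\cdot32^k).
\]
The sum over $i$, $k$ and $h$ is at most $2\delta$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:conc}.

\begin{lemma}\label{lem:lp}
For every $a$, we have $v(a)\le\Psi(a)$. If $v(a)<\infty$, then $R_{0,T}(\hat h_a)\le a$ and $R_{1,T}(\hat h_a)\le v(a)$.
\end{lemma}
\begin{proof}
By \eqref{eq:unif} and \eqref{eq:val}, every listed triple has $R_{i,T}(h)\le u_i$. Averaging proves the second claim.

Every element of $\cH_T(a-\epsilon_{0,T})$ is feasible for the problem defining $h_a^\circ$. Placing all the mass on the triple of $h_a^\circ$ therefore gives $v(a)\le\gamma(a-\epsilon_{0,T})+\epsilon_{1,T}$.

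Next fix $1\le k\le\bar k$ and $g\in\cH$, with risk vector $r$. Let $h\in\cP_k$ be the hypothesis kept for a cube containing $(\hat R_j(g))_j$. By \eqref{eq:unif},
\[
|R_j(h)-r_j|\le\tfrac56\epsilon_j+C2^{-k}\le\epsilon_j^{(k)}\qquad\text{for all }j\in J.
\]
So the risk vector of $h$ lies in $N_{\epsilon^{(k)}}(r)$. By \eqref{eq:val}, its triple has $u_i\le R_{i,T}(h)+\tau_{i,k}$. Taking the infimum over $g$, we obtain for every $\lambda\ge0$
\[
\min_{\text{list}}(u_1+\lambda u_0)\le V_{\epsilon^{(k)}}(\lambda)+\tau_{1,k}+\lambda\tau_{0,k}.
\]
Linear programming duality now gives
\[
v(a)=\sup_{\lambda\ge0}\Big\{\min_{\text{list}}(u_1+\lambda u_0)-\lambda a\Big\}\le\Gamma_{\epsilon^{(k)}}(a-\tau_{0,k})+\tau_{1,k}.
\]
The equality also holds when \eqref{eq:lp} is infeasible, since then $\min_{\text{list}}u_0>a$ and both sides are infinite. For $k>\bar k$, the resolution is still $\epsilon$ and the calibration terms are larger, so the inequality persists.
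\end{proof}

Lemma~\ref{lem:lp} proves part (a). For part (b) we distinguish two cases.

\medskip\noindent\textbf{Case I:} $\hat\cG=\emptyset$.
By \eqref{eq:unif}, we always have
\begin{equation}\label{eq:sandwich}
\cG\subseteq\hat\cG\subseteq\cH_S(\alpha+\epsilon_{0,S})\cap\cH_T(\alpha+\epsilon_{0,T}).
\end{equation}
Hence $\cG=\emptyset$, and so $\Psi(\alpha)<\infty$ by hypothesis. The output is $\hat h_\alpha$. Part (a) gives $\bar a=\alpha$ and both claims.

\medskip\noindent\textbf{Case II:} $\hat\cG\ne\emptyset$.
We first bound the errors of $\tilde h$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:a0}
R_{0,T}(\tilde h)\le\min\{\alpha+\epsilon_{0,T},\,\phi_0(\alpha+\epsilon_{0,S})\}.
\end{equation}
By construction, $\hat R_{1,T}(\tilde h)\le\min_{\hat\cG}\hat R_{1,T}+\epsilon_{1,T}$. Moreover, $\tilde h_S$ is discarded only when its empirical target error exceeds that of $\tilde h_T$ by more than $\epsilon_{1,T}$. With \eqref{eq:unif}, these two facts give
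\[
R_{1,T}(\tilde h)\le\inf_\cG R_{1,T}+2\epsilon_{1,T},\qquad R_{1,T}(\tilde h)\le R_{1,T}(\tilde h_S).
\]
If $\cG\ne\emptyset$, then $\hp\in\hat\cG$, so $R_{1,S}(\tilde h_S)\le R_{1,S}(\hp)+\epsilon_{1,S}$. Therefore
\begin{equation}\label{eq:a1}
R_{1,T}(\tilde h)\le\min\Big\{R_{1,T}(\hp)+\phi_1(\epsilon_{1,S}),\ \inf_\cG R_{1,T}+2\epsilon_{1,T}\Big\}.
\end{equation}
Next, \eqref{eq:val} gives
\[
\max\{\alpha,R_{0,T}(\tilde h)-\tau_{0,0}\}\le\hat a\le\max\{\alpha,R_{0,T}(\tilde h)\}.
\]
If the output is $\tilde h$, then the selection rule and \eqref{eq:val} give $R_{1,T}(\hat h)\le v(\hat a)+\tau_{1,0}$. Otherwise $v(\hat a)<R_{1,T}(\tilde h)$. Lemma~\ref{lem:lp} holds for all levels at once, so it then gives $R_{0,T}(\hat h)\le\hat a$ and $R_{1,T}(\hat h)\le v(\hat a)$. In both situations $\bar a\le\hat a$, and
\[
R_{0,T}(\hat h)\le\max\{\alpha,R_{0,T}(\tilde h)\},\qquad
R_{1,T}(\hat h)\le\min\{R_{1,T}(\tilde h),\ v(\hat a)+\tau_{1,0}\}.
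\]
Since $v(\hat a)\le\Psi(\hat a)\le\Psi(\bar a)$, part (b) follows from \eqref{eq:a0} and \eqref{eq:a1}. \qed

\section{Proofs of the Lower Bounds}
The constructions share one model, in which a biased coordinate is hidden among $M$. Let $\cX=J\times\{-1,1\}^M$ and $p\in[0,1]^J$. For $\theta\in[M]$, let $\mu_j^\theta$ be the law of $(j,Z)$, where the signs $Z_m$ are independent and $\E Z_m=p_j\mathbf 1\{m=\theta\}$. Write $\PP_\theta$ for the law of the data. The next lemma is a standard second-moment argument.

\begin{lemma}\label{lem:hide}
Let $W$ be a probability vector on $[M]$, computed from the data and independent randomness. For every $s>0$, some $\theta$ satisfies
\[
\PP_\theta(W_\theta>s)^2\le\frac{\exp(\sum_jn_jp_j^2)}{Ms}.
\]
\end{lemma}
\begin{proof}
Let $\PP_\circ$ be the law under which all signs are unbiased. Since $\sum_\theta\PP_\circ(W_\theta>s)\le1/s$, some $\theta$ has $\PP_\circ(W_\theta>s)\le1/(Ms)$. The density $d\PP_\theta/d\PP_\circ$ is the product of $1+p_jz_\theta$ over the observations $(j,z)$. Its second moment under $\PP_\circ$ is $\prod_j(1+p_j^2)^{n_j}\le\exp(\sum_jn_jp_j^2)$. Apply the Cauchy--Schwarz inequality.
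\end{proof}

We specify hypotheses through their losses. Let $\varphi^{-1}$ be the inverse of $\varphi$ restricted to $[-1,1]$, which is $1/L_0$-Lipschitz. Given $f:\cX\to[\varphi(-1),\varphi(1)]$, the \emph{hypothesis with loss $f$} equals $\varphi^{-1}(f(j,z))$ when $j$ has class $0$, and $-\varphi^{-1}(f(j,z))$ when $j$ has class $1$. It takes values in $[-1,1]$, and its risks are $R_j=\E_{\mu_j^\theta}f$.

We use two standard facts \citep[Chapter~26]{ssbd}. By Massart's lemma, $M$ functions bounded by $1$ have Rademacher complexity at most $\sqrt{2\log M/N}$ on $N$ points. Also, taking convex hulls preserves Rademacher complexity.

\subsection{Proof of Theorem \ref{thm:lower}}
Every point of $K$ will be given a nearby decoy with large Lagrangian risk. The bad region is a half-space, so mixing decoys cannot help.

\paragraph{Decoys.}
By the hypothesis on $(a,b)$, there is $\lambda\ge0$ such that
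\[
\beta:=b+\lambda a+t(\eta_{1,T}+\lambda\eta_{0,T})<V_\eta(\lambda).
\]
By the definition of $V_\eta$, for each $r\in K$ we can choose $q(r)\in N_\eta(r)$ with $\ell_\lambda(q(r))>\beta$.

\paragraph{The class.}
Let $n=\min_jn_j$, $M=\lceil e^{7n}\rceil$ and $p_j=\eta_j/\sigma=\sqrt{n/n_j}$. For $r\in K$ and $m\in[M]$, let $h_{r,m}$ be the hypothesis with loss
\[
f_{r,m}(j,z)=q_j(r)+\frac{r_j-q_j(r)}{p_j}\,z_m.
\]
The second term has absolute value at most $\sigma$, and $q(r)\in K$, so $f_{r,m}$ has the required range. Let $\cH$ consist of all the $h_{r,m}$. In instance $\theta$, the risk vector of $h_{r,m}$ is $r$ if $m=\theta$, and $q(r)$ otherwise. The risk set is therefore exactly $K$.

\paragraph{Complexity.}
For fixed $j$, each $h_{r,m}(j,z)$ is a function of the single sign $z_m$. It thus has the form $x+yz_m$, with $|x|\le1$ and $|y|\le\sigma/L_0=B/(8\sqrt n)$. Apply Massart's lemma to the $2M$ functions $\pm z_m$, and note that $2M\le e^{8n}$. The Rademacher complexity on $N$ points is at most
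\[
\frac1{\sqrt N}\Big(1+\frac B{8\sqrt n}\sqrt{2\log(2M)}\Big)\le\frac{1+B/2}{\sqrt N}\le\frac B{\sqrt N}.
\]

\paragraph{Failure of every learner.}
Fix one label $(r,m)$ for each element of $\cH$. Let $W_m$ be the mass that the learner's mixture $h$ puts on labels with second entry $m$. Since $\sum_jn_jp_j^2=4n$ and $t=e^{-n}$, Lemma~\ref{lem:hide} gives $\theta$ with
\[
\PP_\theta(W_\theta>t)\le(e^{4n-7n+n})^{1/2}=t.
\]
In this instance, atoms with $m\ne\theta$ have $\ell_\lambda>\beta$. Atoms with $m=\theta$ have $\ell_\lambda>\beta-(\eta_{1,T}+\lambda\eta_{0,T})$, because $q(r)\in N_\eta(r)$. On the event $W_\theta\le t$, averaging gives
\[
R_{1,T}(h)+\lambda R_{0,T}(h)>\beta-t(\eta_{1,T}+\lambda\eta_{0,T})=b+\lambda a.
\]
So $R_{0,T}(h)\le a$ and $R_{1,T}(h)\le b$ cannot both hold on this event.

Finally, the hinge loss is affine on $[-1,1]$, so a convex combination has the same risks as the corresponding mixture. If $K$ is convex, replacing $\cH$ by its convex hull preserves the risk set, the complexity and the conclusion. \qed

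\subsection{Proof of Theorem \ref{thm:adapt}}
Take $p_{i,T}=\Delta$, and $p_j=0$ for the other three indices. Put $x_m=m/M$. Let $h_m$ be the hypothesis whose loss is
\[
x_m\text{ on }(0,S),\qquad(1-x_m)^2\text{ on }(1,S),\qquad1-z_m\text{ on }(i,T),\qquad0\text{ on }(1-i,T).
\]
Let $\cH$ be the convex hull of $h_1,\dots,h_M$. Assumption~\ref{ass} holds by Massart's lemma, and all source risks lie in $[0,1]$.

In instance $\theta$, take $g=h_\theta$. For $h=\sum_mw_mh_m$ we have $R_{i,T}(h)=1-w_\theta\Delta$. Moreover,
\begin{align*}
\frac{1-w_\theta}{M^2}&\le\sum_mw_m(x_m-x_\theta)^2\\
&=\big[R_{1,S}(h)-R_{1,S}(g)\big]+2(1-x_\theta)\big[R_{0,S}(h)-R_{0,S}(g)\big]\le3d_S(h,g).
\end{align*}
This proves (a). For (b), let $W$ be the average weight vector of the learner's output. Since $e^{n_{i,T}\Delta^2}\le\sqrt M$, Lemma~\ref{lem:hide} gives $\theta$ with $\PP_\theta(W_\theta>1/4)^2\le4/\sqrt M\le1/4$. \qed

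\subsection{Proof of the converse in Corollary \ref{cor}}\label{app:corlower}
We have $\kappa\le\kappa_1+\kappa_2$, where
\[
\kappa_1=\min\big\{B/\sqrt{n_T},\,(B/\sqrt{n_S})^{1/\rho}\big\},\qquad
\kappa_2=\min\big\{B,\sqrt{\log n_T}\big\}/\sqrt{n_T}.
\]
It suffices to treat each term separately. Both constructions have $R_{0,T}\equiv0$, so $\cH_T(\alpha/8)\ne\emptyset$.

The term $\kappa_1$ is the familiar transfer rate of \citet{hk19}. Let $M=\lfloor e^{B^2/2}\rfloor$ and $\Delta=\kappa_1/4$, which is at most $1$ by \eqref{eq:slater}. Take $p_{1,T}=\Delta$, $p_{1,S}=\Delta^\rho$ and $p_{0,S}=p_{0,T}=0$. Let $h_m$ have loss $0$ on class $0$ and loss $1-z_m$ on class $1$. The convex hull of the $h_m$ satisfies Assumption~\ref{ass}. In instance $\theta$, the hypothesis $h=\sum_mw_mh_m$ has
\[
\cE_{1,T}(h)=(1-w_\theta)\Delta,\qquad d_S(h,h_\theta)=(1-w_\theta)\Delta^\rho,
\]
so \eqref{eq:joint} holds with $A=1$. Since $\sum_jn_jp_j^2\le B^2/8$, Lemma~\ref{lem:hide} gives $\theta$ with $\PP_\theta(W_\theta>1/4)^2\le8e^{-3B^2/8}<1/4$. The excess is thus at least $3\kappa_1/16$ with probability at least $1/2$.

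For $\kappa_2$, apply Theorem~\ref{thm:adapt} with $i=1$ and
\[
M=\max\big\{256,\lfloor\min\{e^{B^2/2},n_T^{1/5}\}\rfloor\big\},\qquad
\Delta=\min\Big\{\frac1{3M^2},\sqrt{\frac{\log M}{2n_T}}\Big\}.
\]
Then $\sqrt{2\log M}\le B$. Part (a) gives \eqref{eq:joint} with $A=1$, because $3M^2\Delta\le1$ and $d_S\le d_S^{1/\rho}$. Also $M^{-2}\gtrsim n_T^{-2/5}\gtrsim\kappa_2$ and $\log M\gtrsim\min\{B^2,\log n_T\}$, with numerical constants. Hence $\Delta\gtrsim\kappa_2$. Part (b) gives an excess of at least $3\Delta/4$ with probability at least $1/2$. \qed

\section{Proof of the Last Two Claims in Remark \ref{rem:compare}}\label{app:two}
Take the hinge loss, $\delta=1/16$ and $\cX=\{x_1,x_2\}$. Let $\cH=\{h_w:w\in[0,1]\}$, where $h_w(x_1)=2w-1$ and $h_w(x_2)=-1$. Assumption~\ref{ass} holds with $B=1$, so $\tilde C$ is a numerical constant. Let both alternatives be the point mass at $x_1$, and let $\nu_p$ give mass $p/2$ to $x_1$. Under the null $\nu_p$, the errors of $h_w$ are $pw$ and $2(1-w)$.

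Choose $n_{0,T}=n_{1,T}=n$ so large that \eqref{eq:slater} holds and $s:=\frac14\sqrt{\alpha/n}\le\alpha/2$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\mathrm{KL}(\nu_{\alpha+2s}^n\,\|\,\nu_\alpha^n)\le4ns^2/\alpha=1/4.
\]
By Pinsker's inequality, the total variation distance is below $1/2$. Let $F$ be the event that the output has $w\le(\alpha+s)/(\alpha+2s)$. Keep the source fixed. If $F$ has probability at least $3/4$ when $\mu_{0,T}=\nu_{\alpha+2s}$, then it has probability above $1/4$ when $\mu_{0,T}=\nu_\alpha$. In the latter instance $\gamma(\alpha)=0$, so on $F$,
\begin{equation}\label{eq:twopoint}
\cE_{1,T}\ge\frac{2s}{\alpha+2s}\ge\frac1{4\sqrt{\alpha n}}.
\end{equation}

First let $\mu_{0,S}=\nu_{\alpha+2s}$, with $2\epsilon_{0,S}\le s$. When $\mu_{0,T}=\nu_{\alpha+2s}$ there is no shift, and the Type-I bound in \eqref{eq:old} forces $F$. By \eqref{eq:twopoint}, any learner that satisfies \eqref{eq:old} in all instances has $c\gtrsim\alpha^{-1/2}$.

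Next let $\mu_{0,S}=\nu_\alpha$. Exact Type-I control forces $F$ when $\mu_{0,T}=\nu_{\alpha+2s}$. So \eqref{eq:twopoint} holds with probability above $1/4$ in the instance without shift. There the Type-II bound in \eqref{eq:old} is at most $4c\,\epsilon_{1,S}$, which tends to $0$ as $n_{1,S}\to\infty$. No learner can therefore have both guarantees. \qed

\end{document}
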